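\documentclass{scrartcl}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\UCP}{\mathrm{UCP}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tw}[1]{\widetilde{#1}}

\title{On locally minimal CNF formulas and the hardness of minimization
with respect to unit clause propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\begin{center}\textbf{Abstract}\end{center}
\bigskip
\small
A CNF formula is \emph{ucp-irredundant} if none of its clauses can be
deleted without changing the behavior of unit clause propagation (UCP).
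Such a formula on $n$ variables is at most $n^2$ times larger than a
smallest formula with the same behavior, and Savick\'y gave an example with
the ratio $\Omega(n/\ln n)$. We obtain the ratio $\Omega(n^2)$ for formulas
satisfying a much stronger condition: if the behavior of UCP is to be kept,
they cannot be made smaller even by inserting $2^{\Omega(n)}$ arbitrary
clauses and deleting any number of the old ones. We also prove that for
every fixed $\epsilon>0$, the minimum number of clauses is NP-hard to
approximate within a factor $n^{2-\epsilon}$. Hence, unless NP${}={}$coNP,
the ratio $n^{2-\epsilon}$ occurs under every polynomially verifiable
notion of irredundancy satisfied by the smallest formulas. The results
concern general CNF formulas, which need not be Horn or propagation
complete.
\end{abstract}

\section{Introduction}

When a CNF formula is prepared for a SAT solver, it is desirable to reduce
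its size without losing any inference made by unit clause propagation
(UCP). Following Savick\'y \cite{Sav23}, we call two formulas
\emph{ucp-equivalent} if UCP gives the same result on them under every
partial assignment. The simplest way to reduce a formula is to delete
clauses one at a time for as long as ucp-equivalence is preserved. This
takes polynomial time and ends with a \emph{ucp-irredundant} formula. For
propagation complete formulas, the procedure goes back to \cite{BMS12}.

A ucp-irredundant formula on $n$ variables has at most $n^2$ times as many
clauses as a smallest ucp-equivalent formula. This was proved for
propagation complete formulas in \cite{KS20} and in general in
\cite{Sav23}, and it parallels a linear bound for Horn formulas
\cite{HK93}. The main theorem of \cite{Sav23} provides a ucp-irredundant
formula for which the ratio is $\Omega(n/\ln n)$. The logarithm comes from
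an estimate of covering numbers. Substituting the later bound of Pikhurko
\cite{Pik24} on Tur\'an systems, see also \cite{GKPW26}, into that theorem
gives $\Omega(n)$. This is the best lower bound that we could obtain from
the literature.

A formula can be ucp-irredundant and still very easy to improve. Consider
\begin{eqnarray*}
\phi_1 & = & (\neg a \vee b) \wedge (\neg b \vee c) \wedge
             (\neg c \vee b) \wedge (\neg b \vee a) \\
\phi_2 & = & (\neg a \vee b) \wedge (\neg b \vee c) \wedge (\neg c \vee a)\;.
\end{eqnarray*}
No clause of $\phi_1$ can be deleted. After inserting $\neg c \vee a$,
however, two clauses can be deleted and we reach the smaller
ucp-equivalent formula $\phi_2$. The large formula of \cite{Sav23} can be
improved by a single insertion as well, see
Section~\ref{sec:irredundancy}. A separation for ucp-irredundant formulas
therefore leaves open the possibility that a more careful procedure always
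comes close to the minimum.

We strengthen the separation in two ways which address this possibility.
Call a formula \emph{$r$-irredundant} if every smaller ucp-equivalent
formula contains more than $r$ new clauses. Our first result is an
$r$-irredundant formula with the ratio $\Omega(n^2)$, for large $n$ and
every $r \le 2^{n/200}$. The ratio is optimal up to a constant factor, and
$r$ is within a polynomial factor of the size of the whole formula. Our
second result is that for every fixed $\epsilon>0$, the size of a smallest
ucp-equivalent formula is NP-hard to approximate within $n^{2-\epsilon}$.
So, unless P${}={}$NP, plain deletion of clauses already has the best
exponent among all polynomial time algorithms. Both results are proved for
general CNF formulas. The example in \cite{Sav23} is in addition prime and
propagation complete and represents a symmetric definite Horn function. We
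do not claim these properties.

Exact minimization of propagation complete formulas is known to be NP-hard
\cite{BBCGKV13}. For definite Horn formulas under the usual equivalence,
hardness of approximation was proved in \cite{BDMT10} and strengthened to
the factor $2^{\log^{1-o(1)} n}$ in \cite{BG14}. An approximation algorithm
for that problem is presented in \cite{BCM26}. By \cite{HK93}, no hardness
result for the Horn problem can exceed the factor $n$. In our setting, a
long clause can be used in many directions, and this is the source of a
second factor $n$.

Both proofs use a translation of a covering problem into formulas. For the
first result, the covering problem is built from a locally sparse random
hypergraph. For the second, we multiply two hardness gaps. One is the gap
for graph coloring due to Feige and Kilian \cite{FK98} and Zuckerman
\cite{Zuc07}. The other concerns the smallest key of a system of
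implications, and we include a proof of the form that we need. The gaps are
combined using a bipartite graph composed of large induced matchings. The
idea of obtaining such graphs from lattice points on a sphere comes from
\cite{Beh46,RS78}, see also \cite{AMS13}.

The notion of $r$-irredundancy is introduced in
Section~\ref{sec:irredundancy} and the results are stated in
Section~\ref{sec:results}. Section~\ref{sec:covering} describes the
covering problem. Its instance for the first result is constructed in
Section~\ref{sec:local}, and its instance for the second result in
Sections~\ref{sec:keys} and~\ref{sec:product}. The proofs are completed in
Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists open
questions.

\section{Preliminaries}

\subsection{CNF formulas}

We write $[k]=\{1,\ldots,k\}$. Clauses and partial assignments are both
treated as sets of literals without a complementary pair, and a formula is
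a set of clauses. For a set $S$ of literals, let
$\neg S=\{\neg l \mid l \in S\}$. The size $|\phi|$ counts the clauses of
$\phi$. Each formula comes with a set of variables, and we compare only
formulas on the same set.

A partial assignment $\alpha$ \emph{violates} a clause $C$ if it satisfies
no literal of $C$ and leaves at most one of them unassigned. These are the
situations in which UCP derives a new literal or a contradiction from $C$.
We say that $\alpha$ is \emph{closed} for $\phi$ if it violates no clause
of $\phi$. The result $\UCP(\phi \wedge \alpha)$ of unit clause propagation
is the least closed partial assignment containing $\alpha$, or $\{\bot\}$
if no closed partial assignment contains $\alpha$.

\subsection{Implications and keys}

An \emph{implication} on a finite set $W$ has the form $B \to a$, where
$B \subseteq W$ is its body and $a \in W \setminus B$ is its head. A set
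$S$ \emph{respects} it if $B \not\subseteq S$ or $a \in S$. Given a system
$\Sigma$ of implications on $W$, the \emph{closure} of $S$ is the least
superset of $S$ respecting all of them. A \emph{key} is a set whose closure
is $W$. The size of a smallest key is denoted $\kappa(\Sigma)$.

\subsection{Colorings and expanders}

The following two theorems are needed only for the hardness result.

\begin{theorem}[\cite{FK98,Zuc07}] \label{thm:coloring}
For every fixed $\delta>0$, a 3-CNF formula $\xi$ can be transformed in
polynomial time to a graph $G$ on $\nu \ge 2$ vertices with the following
properties. If $\xi$ is satisfiable, then $G$ has a proper coloring with at
most $\nu^\delta$ colors. Otherwise, every independent set of $G$ has size
at most $\nu^\delta$.
\end{theorem}

For a map $\Gamma:[N]\times[D]\to[M]$, let
$\Gamma(v)=\{\Gamma(v,j) \mid j \in [D]\}$ and
$\Gamma(S)=\bigcup_{v\in S}\Gamma(v)$.

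\begin{theorem}[\cite{GUV09}] \label{thm:expander}
Fix $\gamma>0$. For all integers $N \ge K \ge 2$ and every $0<\eta<1$,
there is a map $\Gamma:[N]\times[D]\to[M]$ with
$$
D = O\left((\eta^{-1}\log N \log K)^{1+1/\gamma}\right), \qquad
M \le D^2K^{1+\gamma},
$$
such that $|\Gamma(S)| \ge (1-\eta)D|S|$ whenever $|S| \le K$. Its values
are computable in time polynomial in $\log N$ and $D$.
\end{theorem}

\section{Ucp-equivalence and $r$-irredundancy}
\label{sec:irredundancy}

\begin{definition}[\cite{Sav23}]
We call $\phi$ and $\psi$ \emph{ucp-equivalent} if
$\UCP(\phi\wedge\alpha)=\UCP(\psi\wedge\alpha)$ holds for all partial
assignments $\alpha$.
\end{definition}

The size of a smallest formula ucp-equivalent to $\phi$ is denoted
$\opt(\phi)$. We use three facts from \cite[Section~3]{Sav23}. First, two
formulas are ucp-equivalent exactly when they have the same closed partial
assignments. In particular, any part of a formula may be replaced by a
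ucp-equivalent part. Second, ucp-equivalence is decidable in polynomial
time. Third, every ucp-irredundant formula $\phi$ on $n$ variables
satisfies
\begin{equation} \label{eq:upper}
|\phi| \le n^2\,\opt(\phi)\;.
\end{equation}

\begin{definition}
Let $r \ge 0$ be an integer. A formula $\phi$ is \emph{$r$-irredundant} if
every ucp-equivalent formula $\psi$ with $|\psi\setminus\phi| \le r$
satisfies $|\psi| \ge |\phi|$.
\end{definition}

Neither the form of the new clauses nor the number of the deleted ones is
restricted. For $r=0$, we get ucp-irredundancy. The condition becomes
stronger as $r$ grows, and for $r \ge \opt(\phi)$ it says that $\phi$ has
the minimum size.

Let us check that the formula of \cite{Sav23} is not $1$-irredundant. It
consists of all clauses $B \to y$ on $x_1,\ldots,x_n$ with $|B|=k$ which
involve $x_1$, where $k=n/2+O(1)$ and $n$ is large. Insert one clause
$B \to y$ with $|B|=k$ not involving $x_1$ and delete the $k$ clauses
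$(B\setminus\{b\})\cup\{x_1\} \to y$ for $b \in B$. By
\cite[Proposition~5.4]{Sav23}, it suffices that the graph of binary
implications left after setting any $k-1$ variables to $1$ stays strongly
connected. For the set $B\setminus\{b\}$, the lost edge $(x_1,y)$ is
replaced by the path $x_1,b,y$. Any other graph losing an edge was complete
and loses only two edges.

\section{The results}
\label{sec:results}

The first theorem needs no complexity assumption.

\begin{theorem} \label{thm:local}
For every sufficiently large $n$ and every integer $1 \le r \le 2^{n/200}$,
there is an $r$-irredundant formula $\phi^\ell$ on at most $n$ variables
such that $|\phi^\ell|=O(n^7r)$ and
$$
|\phi^\ell| \ge \frac14 \left\lfloor \frac{n}{108} \right\rfloor^2
\opt(\phi^\ell)\;.
$$
\end{theorem}

Together with (\ref{eq:upper}), this shows that the worst ratio for
$r$-irredundant formulas is $\Theta(n^2)$ in the whole range of $r$. We did
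not optimize the constants.

\begin{theorem} \label{thm:hardness}
For every fixed $0<\epsilon<1$, a 3-CNF formula $\xi$ can be transformed in
polynomial time to a ucp-irredundant formula $\phi$ such that, with $n$
denoting the number of the variables of $\phi$,
\begin{itemize}
\item if $\xi$ is satisfiable, then $|\phi| \ge n^{2-\epsilon}\,\opt(\phi)$,
\item if $\xi$ is unsatisfiable, then $|\phi| \le n^{\epsilon}\,\opt(\phi)$.
\end{itemize}
\end{theorem}

Under the standard assumptions, a nearly quadratic separation thus remains
valid when deletion of clauses is replaced by any efficient method.

\begin{corollary} \label{cor:all}
Let $0<\epsilon<1$ be fixed.
\begin{itemize}
\item[(a)]
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm finds, for
every formula $\phi$ on $n$ variables, a ucp-equivalent formula of size at
most $n^{2-\epsilon}\,\opt(\phi)$.
\item[(b)]
Let $\mathcal{R}\in\mathrm{NP}$ be a class of formulas containing every
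$\psi$ with $|\psi|=\opt(\psi)$. Unless $\mathrm{NP}=\mathrm{coNP}$, for
infinitely many $n$ there is $\psi\in\mathcal{R}$ on $n$ variables with
$|\psi|>n^{2-\epsilon}\,\opt(\psi)$.
\end{itemize}
\end{corollary}

\section{A reformulation as a covering problem}
\label{sec:covering}

Both theorems require control over all formulas ucp-equivalent to a given
one. In this section, we describe a family of formulas for which such
control is provided by the following structure.

\begin{definition}
A \emph{scheme} on a set of variables $X$ consists of a finite set $U$ of
indices and, for every $u \in U$, of
\begin{itemize}
\item a partial assignment $F_u$ of $X$, partitioned into a \emph{context}
$P_u$ and a non-empty set $L_u$ of \emph{goals},
\item a system $\Sigma_u$ of implications on $L_u$,
\item a non-empty family of subsets of $P_u$ called the \emph{triggers} of
$u$.
\end{itemize}
Every trigger has at least two literals, and no trigger of $u$ is contained
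in $F_v$ for $v \ne u$.
\end{definition}

\begin{definition}
A clause $C$ on $X$ \emph{supplies} a goal $l \in L_u$ to $u$ if $l \in C$
and there is a trigger $T$ of $u$ with
$$
T \subseteq \neg(C\setminus\{l\}) \subseteq F_u\;.
$$
It supplies $l$ \emph{directly} if, moreover,
$\neg(C\setminus\{l\}) \subseteq P_u$. A set of clauses is a \emph{cover}
if for every $u$, the goals supplied to $u$ by its members form a key of
$\Sigma_u$. It is a \emph{direct cover} if the directly supplied goals
already form a key for every $u$, and each member supplies some goal.
\end{definition}

If $C$ supplies $l$ to $u$, then $l$ is the only literal in $C \cap F_u$.
So a clause supplies at most one goal to each index, although it may serve
many indices.

To turn a scheme into a formula, extend $X$ by $b \ge 2$ \emph{address
variables}. An \emph{address} $\omega$ is a total assignment of these $b$
variables. Addresses create $2^b$ copies of the covering problem which
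share all auxiliary clauses. A similar amplification is used for Horn
formulas in \cite{BDMT10,BG14}.

Next, give each variable $x$, including the address variables, a new
\emph{twin} $x'$, and let $\Eq$ consist of the clauses $\neg x \vee x'$ and
$x \vee \neg x'$. The twin of a literal $l$ is denoted $l'$. For a partial
assignment $S$ of the unprimed variables, let
$\tw{S}=S\cup\{l' \mid l\in S\}$. The sets $\tw{S}$ are exactly the partial
assignments closed for $\Eq$. Twins allow us to choose the directions in
which a clause propagates. For a clause $C$ on the unprimed variables and
$\emptyset \ne H \subseteq C$, put
$$
C[H]=C\cup\{l' \mid l\in C\setminus H\}\;.
$$

\begin{lemma} \label{lem:twins}
The assignment $\tw{S}$ does not violate $C[H]$ if and only if $S$ respects
the implications $\neg(C\setminus\{l\}) \to l$ for all $l \in H$.
\end{lemma}

\begin{proof}
An unassigned literal of $C\setminus H$ gives two unassigned literals of
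$C[H]$. Since $H \ne \emptyset$, it follows that $\tw{S}$ violates $C[H]$
exactly when some $l\in H$ is not in $S$ and all other literals of $C$ are
falsified by $S$.
\end{proof}

A single implication $B \to l$ is therefore expressed by the clause
$(\neg B\cup\{l\})[\{l\}]$. The \emph{rules} of an index $u$ are the
following implications.
\begin{itemize}
\item[(R1)] $T \to l$ for every trigger $T$ of $u$ and $l\in P_u\setminus T$.
\item[(R2)] $P_u\cup B \to l$ for every implication $B \to l$ of $\Sigma_u$.
\item[(R3)] $\omega\cup P_u \to l$ for every address $\omega$ and $l\in L_u$.
\end{itemize}
Let $\beta$ consist of $\Eq$ and the clauses expressing (R1) and (R2) for
all $u$. Let $\Phi$ be $\beta$ together with the clauses expressing (R3)
for all $u$. The body of each rule of $v$ contains a trigger of $v$.
Consequently, every subset of $\omega\cup F_u$ respects all rules of the
indices $v \ne u$. In particular, $\tw{S}$ is closed for $\Phi$ if $S$ is
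$F_u$ or $\omega\cup F_u$. The same holds if $S$ contains no trigger, for
example, if $|S|=1$.

For a direct cover $\cC$ and $C\in\cC$, let $H_C$ be the set of all goals
supplied by $C$, and let
$$
\theta(\cC)=\{(C\cup\neg\omega)[H_C] \mid C\in\cC,\
\omega \text{ is an address}\}\;.
$$

\begin{lemma} \label{lem:cover-to-formula}
If $\cC$ is a direct cover, then $\beta\cup\theta(\cC)$ is ucp-equivalent
to $\Phi$.
\end{lemma}

\begin{proof}
Let $S$ respect (R1) and (R2). By Lemma~\ref{lem:twins}, we have to show
that $S$ respects (R3) if and only if it respects all implications
\begin{equation} \label{eq:cover-rules}
\omega\cup\neg(C\setminus\{l\}) \to l\;, \qquad C\in\cC,\ l\in H_C\;.
\end{equation}
Assume that $S$ respects (R3) and contains the body of
(\ref{eq:cover-rules}), where $C$ supplies $l$ to $u$. Then $S$ contains a
trigger of $u$, so $P_u\subseteq S$ by (R1) and $l\in S$ by (R3).
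Conversely, assume that $S$ respects (\ref{eq:cover-rules}) and contains
$\omega\cup P_u$. Then it contains all goals directly supplied to $u$. They
form a key, so $L_u\subseteq S$ by (R2).
\end{proof}

For the opposite direction, let $\pi(E)$ be the set of literals obtained
from a clause $E$ by erasing the primes. We say that $E$ \emph{has address}
$\omega$ if $\pi(E)$ has no complementary pair and contains $\neg\omega$.
The clause $\pi(E)\setminus\neg\omega$ on $X$ is then the \emph{core} of
$E$. Any formula $\psi$ is partitioned into the sets $\psi_\omega$ of the
clauses with address $\omega$ and the set $\psi_0$ of the clauses without
an address.

\begin{lemma} \label{lem:formula-to-cover}
Let $\psi$ be ucp-equivalent to $\Phi$. Then $\psi_0$ is ucp-equivalent to
$\beta$, and for every address $\omega$, the cores of the clauses in
$\psi_\omega$ form a cover.
\end{lemma}

\begin{proof}
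We begin with an observation.
\begin{itemize}
\item[$(*)$] If $\tw{S}$ is closed for $\beta$ and violates $E\in\psi$,
then $E$ has an address $\omega\subseteq S$.
\end{itemize}
Indeed, $\pi(E)$ has no complementary pair, since such a pair would give a
satisfied literal or two unassigned literals in $E$. Obtain $S_1$ from $S$
by removing the address literals whose variables do not occur in $\pi(E)$.
Then $\tw{S_1}$ still violates $E$, so it is not closed for $\Phi$. As
$S_1$ respects (R1) and (R2), it fails to respect a rule (R3) and contains
an address $\omega$. All address variables thus occur in $\pi(E)$. No
literal of $E$ is satisfied, so $\neg\omega\subseteq\pi(E)$, which proves
$(*)$.

By $(*)$, every assignment closed for $\beta$ is closed for $\psi_0$. For
the converse, let $S$ be a singleton or one of the sets $F_u$. Then
$\tw{S}$ is closed for $\psi$, so UCP on $\psi$ started from a subset of
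$\tw{S}$ stays inside $\tw{S}$. It uses only clauses all of whose variables
are assigned by $\tw{S}$. Since $b\ge2$, these clauses belong to $\psi_0$.
It follows that UCP on $\psi_0$ derives $l'$ from $l$ and $l$ from $l'$,
and it derives $l$ from $\tw{B}$ for every rule $B\to l$ of type (R1) or
(R2). Hence, every assignment closed for $\psi_0$ is closed for $\beta$.

Now fix $\omega$ and $u$. Let $Z$ be the closure under $\Sigma_u$ of the
goals supplied to $u$ by the cores of $\psi_\omega$, and suppose that
$Z \ne L_u$. For $S=\omega\cup P_u\cup Z$, the assignment $\tw{S}$ is
closed for $\beta$ and not for $\Phi$. So it violates some $E\in\psi$, and
$E\in\psi_\omega$ by $(*)$. The larger assignment $\tw{\omega}\cup\tw{F_u}$
does not violate $E$. Therefore, $E$ has exactly one literal unassigned by
$\tw{S}$, and this literal is $l$ or $l'$ for some $l\in L_u\setminus Z$.
Let $C$ be the core of $E$ and $S_0=\neg(C\setminus\{l\})$. We have
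$S_0\subseteq P_u\cup Z\subseteq F_u$. Since $\tw{\omega}\cup\tw{S_0}$
violates $E$, it is not closed for $\Phi$, and $S_0$ contains a trigger.
This must be a trigger of $u$. So $C$ supplies $l$ to $u$, contrary to
$l\notin Z$.
\end{proof}

\begin{proposition} \label{prop:transfer}
For every scheme and every $b \ge 2$, the following holds.
\begin{itemize}
\item[(a)] If $\cC$ is a direct cover, then
$\opt(\Phi)\le|\beta|+2^b|\cC|$.
\item[(b)] If every cover has size at least $t$, then $\opt(\Phi)\ge 2^bt$.
\item[(c)] Let $\cC$ be a direct cover such that every cover $\cC'$ with
$|\cC'\setminus\cC|\le r$ has size at least $|\cC|$. Then there is an
$r$-irredundant formula $\phi$ ucp-equivalent to $\Phi$ with
$2^b|\cC|\le|\phi|\le|\beta|+2^b|\cC|$.
\end{itemize}
\end{proposition}

\begin{proof}
Parts (a) and (b) follow from Lemmas~\ref{lem:cover-to-formula}
and~\ref{lem:formula-to-cover}, respectively. For (c), let $\beta^*$ be a
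smallest formula ucp-equivalent to $\beta$ and let
$\phi=\beta^*\cup\theta(\cC)$. This formula is ucp-equivalent to $\Phi$ and
has the stated size. Its part $\phi_0$ is contained in $\beta^*$ and is
ucp-equivalent to $\beta$, so $\phi_0=\beta^*$. Each $\phi_\omega$ thus has
$|\cC|$ clauses, and their cores form $\cC$.

Let $\psi$ be ucp-equivalent to $\phi$ and $|\psi\setminus\phi|\le r$. By
Lemma~\ref{lem:formula-to-cover}, $|\psi_0|\ge|\phi_0|$ and the cores of
$\psi_\omega$ form a cover $\cC'$. A core outside $\cC$ comes from a clause
outside $\phi$, so $|\cC'\setminus\cC|\le r$. This gives
$|\psi_\omega|\ge|\cC'|\ge|\cC|=|\phi_\omega|$ for every $\omega$, and
$|\psi|\ge|\phi|$ follows.
\end{proof}

\section{A locally minimal cover}
\label{sec:local}

We construct a scheme with a small cover corresponding to the vertices of a
hypergraph and a large cover corresponding to its edges. An edge can be
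saved only by paying for all three of its vertices. If small sets of
vertices contain few edges, then no small exchange reduces the large cover.

Throughout this section, $k\ge4$ and $r\ge1$ are integers such that
$N=100k^2r$ satisfies $N\le2^k$. Let $V$ be a disjoint union of sets
$V_1,V_2,V_3$ of size $N$, let $s(v)$ be the number of the part containing
$v$, and let $U=V\times[k]$. A \emph{matching} is a partition of $V$ into
$N$ triples, each having one vertex in every part. Given matchings
$\cM_{i,j}$ for $i,j\in[k]$, an \emph{edge} is a tuple $e=(i,j,\tau)$ with
$\tau\in\cM_{i,j}$. There are $k^2N$ edges. The edge $e$ \emph{lies in} a
set $S \subseteq V$ if $\tau\subseteq S$.

\begin{lemma} \label{lem:sparse}
The matchings can be chosen so that at most $|S|$ edges lie in any set
$S\subseteq V$ of size at most $r$.
\end{lemma}

\begin{proof}
Define each matching by uniformly random bijections $V_1\to V_2$ and
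$V_1\to V_3$, all independent. Fix a set $S$ of size $t$, where
$1\le t\le r$. An edge is specified by $i$, $j$ and its vertex in $V_1$, so
there are at most $tk^2$ candidates for an edge lying in $S$. A random
bijection maps $a$ given points into $S$ with probability at most
$(t/N)^a$. Hence, any $t+1$ given candidates all lie in $S$ with
probability at most $(t/N)^{2(t+1)}$. The probability that some set of size
$t$ contradicts the lemma is at most
$$
\binom{3N}{t}\binom{tk^2}{t+1}\left(\frac{t}{N}\right)^{2(t+1)}
\le\left(\frac{3\mathrm{e}N}{t}\cdot\mathrm{e}k^2\cdot
\frac{t^2}{N^2}\right)^{t+1}
\le\left(\frac{3\mathrm{e}^2}{100}\right)^{t+1}<4^{-t-1}\;.
$$
The sum over $t$ is less than $1$.
\end{proof}

\begin{lemma} \label{lem:tags}
There are total assignments $\rho(u)$, $u\in U$, of a set of $48k$
variables such that
$\rho(u_1)\cap\rho(u_2)\cap\rho(u_3)\not\subseteq\rho(u_0)$ for any four
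distinct indices $u_0,\ldots,u_3$.
\end{lemma}

\begin{proof}
Choose the assignments uniformly and independently. A given variable
witnesses the non-inclusion with probability $1/8$. Since
$|U|\le3k2^k\le2^{2k}$ and $(7/8)^6<1/2$, the probability of a failure is
at most $|U|^4(7/8)^{48k}<1$.
\end{proof}

Fix matchings and assignments as in these lemmas. Choose also distinct
total assignments $\lambda(v)$, $v\in V$, of $k+2$ further variables. The
remaining variables are $x_i$ for $i\in[k]$ and $y_{s,j}$ for $s\in[3]$,
$j\in[k]$, so $|X|=53k+2$. For $u=(v,i)$, let
\begin{eqnarray*}
L_u & = & \{x_i\}\cup\{y_{s(v),j} \mid j\in[k]\}\;,\\
P_u & = & \lambda(v)\cup\rho(u)\cup\{\neg x_a \mid a\ne i\}\cup
\{\neg y_{s,j} \mid s\ne s(v),\ j\in[k]\}\;.
\end{eqnarray*}
The system $\Sigma_u$ consists of $\{x_i\}\to y_{s(v),j}$ for $j\in[k]$ and
of $L_u\setminus\{x_i\}\to x_i$. A set is a key if and only if it contains
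$x_i$ or all the other goals.

For a vertex $v$ and an edge $e=(i,j,\tau)$, define
$$
C_v=\neg\lambda(v)\cup\{x_1,\ldots,x_k\}\;,\qquad
C_e=\neg\rho(e)\cup\{y_{1,j},y_{2,j},y_{3,j}\}\;,
$$
where $\rho(e)=\bigcap_{w\in\tau}\rho(w,i)$. The index $u=(v,i)$ has the
\emph{vertex trigger} $\neg(C_v\setminus\{x_i\})$ and, for each of the $k$
edges $e=(i,j,\tau)$ with $v\in\tau$, the \emph{edge trigger}
$\neg(C_e\setminus\{y_{s(v),j}\})$.

These are subsets of $P_u$ with at least two literals. Suppose that one of
them is contained in $F_{(w,a)}$. For the vertex trigger, $\lambda(v)$
forces $w=v$, and $x_a\in F_{(w,a)}$ forces $a=i$. For an edge trigger,
Lemma~\ref{lem:tags} gives $a=i$ and $w\in\tau$. If $w\ne v$, the trigger
contains $\neg y_{s(w),j}$, which is not in $F_{(w,i)}$. So $(w,a)=u$ in
both cases, and we have a scheme. It has $O(Nk^3)$ rules of types (R1) and
(R2). By the choice of the triggers, both
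$$
\cC^*=\{C_v \mid v\in V\} \qquad\text{and}\qquad
\cC^\ell=\{C_e \mid e \text{ is an edge}\}
$$
are direct covers.

\begin{proposition} \label{prop:local-cover}
Every cover $\cC$ with $|\cC\setminus\cC^\ell|\le r$ has at least $k^2N$
clauses. In particular, $|\cC^\ell|=k^2N$.
\end{proposition}

\begin{proof}
Say that a clause \emph{visits} $v$ if it supplies a goal to some index
$(v,i)$. Call it \emph{local} if it visits exactly one vertex and
\emph{global} if it visits at least two. Global clauses have the following
property.
\begin{itemize}
\item[$(**)$] If a global clause $C$ supplies goals to distinct indices
$(v,i)$ and $(w,a)$, then $a=i$, and the goal supplied to $(w,i)$ is
$y_{s(w),j}$ for some $j$ such that $v$ and $w$ belong to the same triple
of $\cM_{i,j}$.
\end{itemize}
To see this, take a trigger $T$ of $(v,i)$ with $\neg T\subseteq C$. The
variables of $\lambda$ and $\rho$ occur in no goal, so the literals of $T$
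on these variables belong to $F_u$ for every $u$ supplied by $C$. If $T$
were the vertex trigger, $C$ would visit only $v$. So $T$ comes from an
edge $(i,j,\tau)$ with $v\in\tau$, and Lemma~\ref{lem:tags} gives $a=i$ and
$w\in\tau\setminus\{v\}$. Then $y_{s(w),j}\in C\cap F_{(w,i)}$, and this
literal is the goal supplied to $(w,i)$. This proves $(**)$.

Let $S$ be the set of the vertices visited by local clauses of $\cC$. There
are at least $|S|$ local clauses in $\cC$. None of them is in $\cC^\ell$,
so $|S|\le r$. By Lemma~\ref{lem:sparse}, at least $k^2N-|S|$ edges do not
lie in $S$. It remains to assign distinct global clauses of $\cC$ to these
edges.

Order $V$ linearly. For an edge $e=(i,j,\tau)$ not lying in $S$, let $v$ be
the first vertex of $\tau\setminus S$. Only global clauses of $\cC$ visit
$v$, and by $(**)$ they do not supply $x_i$. As $\cC$ is a cover, some
global clause of $\cC$ supplies $y_{s(v),j}$ to $(v,i)$. Assign it to $e$.

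Suppose that one clause is assigned to distinct edges $(i_1,j_1,\tau_1)$
and $(i_2,j_2,\tau_2)$ with the chosen vertices $v_1$ and $v_2$. If
$(v_1,i_1)=(v_2,i_2)$, then $j_1=j_2$, since the clause supplies only one
goal to this index, and the edges coincide. Otherwise, $(**)$ applied in
both orders gives $i_1=i_2$, $v_1\in\tau_2$ and $v_2\in\tau_1$. The
vertices $v_1$ and $v_2$ are distinct and outside $S$, so each of them
precedes the other, a contradiction.
\end{proof}

\section{Size of a smallest key}
\label{sec:keys}

This section proves an auxiliary statement which provides one of the two
gaps for Theorem~\ref{thm:hardness}. Throughout, $\xi$ is a 3-CNF formula
on $m$ variables with at most $m$ clauses. Adding unused variables makes
$m$ as large as we need.

\begin{proposition} \label{prop:keys}
For every $\delta>0$, there is a constant $c \ge 1$ with the following
property. Given $\xi$ with $m$ sufficiently large and an integer $\nu$ with
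$m^c\le\nu\le2^m$, one can construct in time polynomial in $\nu$ a system
$\Sigma$ of implications on a non-empty set of at most $\nu^{1+\delta}$
elements, such that $\kappa(\Sigma)\le\nu^\delta$ if $\xi$ is satisfiable
and $\kappa(\Sigma)\ge\nu$ otherwise.
\end{proposition}

We first obtain a gap for monotone circuits, then amplify it by
composition, and finally reduce the number of the elements. Encoding
witnesses by their neighborhoods in an unbalanced bipartite graph is an
idea of Umans \cite{Uma99}. Perfect hashing was used by Marx \cite{Mar13}
to avoid negations on inputs of small weight. For the problem of a minimum
accepted input of a monotone circuit and its self-composition, see
\cite{ABMP01}.

A monotone circuit has AND and OR gates of any fan-in. We identify its
input with the set of the input nodes having value $1$.

\begin{lemma} \label{lem:circuit}
Given $\xi$ and an integer $R$ with $2\le m\le R\le2^m$, one can construct
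in time $R^{O(1)}$ a monotone circuit $Q$ with the following properties.
All its nodes have value $0$ on the empty input. If $\xi$ is satisfiable,
$Q$ accepts a set of size $O(m^5)$. Otherwise, $Q$ rejects all sets of size
less than $R$.
\end{lemma}

\begin{proof}
Use Theorem~\ref{thm:expander} with $N=2^{m+1}$, $K=2R$, $\eta=1/2$ and
$\gamma=1$, so that $D=O(m^4)$ and $M=R^{O(1)}$. Regard the non-empty
binary strings of length at most $m$ as distinct elements of $[N]$. The
input of $Q$ is a set $Z\subseteq[M]$. For the moment, we allow constants
in the circuit.

The \emph{code} of a string $w$ of length $i$ is the vector
$(1,w_1,1-w_1,\ldots,w_i,1-w_i)$. For $i\in[m]$ and $\sigma\in\{0,1\}$,
there is a monotone circuit $E_{i,\sigma}(Z,Y)$ of size $R^{O(1)}$ which
behaves as follows. If $Y$ is the code of a string $w$ of length $i-1$, it
outputs the code of $w\sigma$ when $\Gamma(w\sigma)\subseteq Z$ and the
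zero vector otherwise. If $Y$ is zero, it outputs zero. Indeed, the
inclusion is expressed by
$$
\bigwedge_{j\in[D]}\ \bigvee_{a\in[M]}
\bigl((a\in Z)\wedge(\Gamma(w\sigma,j)=a)\bigr)\;.
$$
The last equality has a circuit of polynomial size in the bits of $w$,
which becomes monotone in $Y$ after the negations are moved to the inputs.
To get the output, append $(\sigma,1-\sigma)$ to $Y$ and take the
conjunction of each coordinate with this test and with the first bit of
$Y$.

Choose a prime $p$ with $2mR^2<p\le4mR^2$ and let $h_t(w)=\sum_jw_jt^j$ for
$t\in\mathbb{F}_p$. For $t,v\in\mathbb{F}_p$, let $Y_{t,0,v}$ be the vector
$(1)$ if $v=0$ and $(0)$ otherwise. For $i\in[m]$, let
$$
Y_{t,i,v}=E_{i,0}(Z,Y_{t,i-1,v})\vee E_{i,1}(Z,Y_{t,i-1,v-t^i})
$$
coordinatewise. Let $\hat\xi(Y)$ be the conjunction of the first bit of $Y$
and of $\xi$ with each literal replaced by the corresponding coordinate of
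$Y$. The output of $Q$ is $\bigwedge_t\bigvee_v\hat\xi(Y_{t,m,v})$.

Let $w$ satisfy $\xi$, let $w^{(i)}$ be its prefix of length $i$, and let
$Z=\bigcup_{i=1}^m\Gamma(w^{(i)})$. Then $0<|Z|\le mD$. By induction and
monotonicity, $Y_{t,i,h_t(w^{(i)})}$ is coordinatewise at least the code of
$w^{(i)}$ for every $t$. So $Q$ accepts $Z$.

Now let $|Z|<R$. The set $\mathcal{W}$ of the strings $w$ with
$\Gamma(w)\subseteq Z$ has fewer than $2R$ elements, since $2R$ strings
have at least $R$ neighbors. Two distinct strings of equal length have the
same value of $h_t$ for at most $m$ choices of $t$. Hence, for some $t$, no
two strings of equal length in $\mathcal{W}$ collide. For this $t$,
induction on $i\ge1$ shows that $Y_{t,i,v}$ is either zero or the code of
the unique $w\in\mathcal{W}$ of length $i$ with $h_t(w)=v$. So if $Q$
accepts $Z$, then $\xi$ is satisfiable.

Finally, replace the constant $1$ by the disjunction of all inputs and the
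constant $0$ by an empty disjunction. This changes nothing on non-empty
inputs and makes all nodes vanish on the empty input.
\end{proof}

\begin{lemma} \label{lem:tree}
Let $Q$ be the circuit from Lemma~\ref{lem:circuit}, let $g$ be the number
of its nodes, and fix an integer $d\ge1$. In time $R^{O(d)}$, one can
construct a system of implications on a set $V$ and a subset
$J\subseteq V$ with the following properties, where $\overline{S}$ is the
closure of $S$ and $\Lambda=g(dR+1)$.
\begin{itemize}
\item If $\xi$ is satisfiable, then $J\subseteq\overline{S}$ for a set $S$
of size $O(m^{5d})$.
\item If $\xi$ is unsatisfiable, then $|\overline{S}|\le\Lambda|S|$ for
every $S\subseteq V$, and $J\subseteq\overline{S}$ implies $|S|\ge R^d$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $I$ be the set of the input nodes of $Q$. Consider the tree of the
words over $I$ of length at most $d$, in which the children of $v$ are the
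words $va$, $a\in I$. A word of length $d-j$ has height $j$. Place one
element at each leaf $v$, and let $J_v$ consist of this element. At each
vertex $v$ of height $j\ge1$, place $R^j$ disjoint copies of the set of the
nodes of $Q$, and let $J_v$ consist of their output nodes. Let $V$ be the
set of all these elements and let $J=J_v$ for the root $v$.

Inside each copy, an AND gate is implied by the set of its predecessors and
an OR gate by each of its predecessors. The input node $a$ of every copy at
$v$ is implied by $J_{va}$. There are no other implications. If $Q$ accepts
$Z$, then the closure of the $|Z|^d$ elements at the leaves in $Z^d$
contains $J$. This proves the first property.

Let $\xi$ be unsatisfiable and $S\subseteq V$. Call $v$ \emph{complete} if
$J_v\subseteq\overline{S}$. In a copy at $v$ disjoint from $S$, the
elements of $\overline{S}$ are precisely the nodes having value $1$ on the
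input $\{a \mid va \text{ is complete}\}$. We claim that the subtree of a
complete vertex $v$ of height $j$ contains at least $R^j$ elements of $S$.
This is clear for a leaf, and it follows by induction if $v$ has at least
$R$ complete children. In the remaining case, $Q$ rejects the above input,
so each of the $R^j$ copies at $v$ meets $S$. The claim follows, and for
the root it gives $|S|\ge R^d$ whenever $J\subseteq\overline{S}$.

The leaves and the copies meeting $S$ together contain at most $g|S|$
elements of $\overline{S}$. Any other element of $\overline{S}$ is placed
at a vertex with a complete child. By the claim, there are at most
$|S|/R^{j-1}$ such vertices of height $j$, and each carries $gR^j$
elements. Summing over $j$ gives $|\overline{S}|\le g|S|+dgR|S|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:keys}]
Let $f\ge2$ be an integer depending only on $\delta$, to be chosen below.
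Put $d=f^2$, $c=d^2$ and $R=\lceil(2\nu)^{1/d}\rceil$. Then
$m^d\le R\le2^m$ and $2\nu\le R^d=O(\nu)$. Take $V$, $J$ and $\Lambda$ from
Lemma~\ref{lem:tree}. Apply Theorem~\ref{thm:expander} with
$$
K=\Lambda R^d\;,\qquad N=\max(|V|,K)\;,\qquad
\eta=\frac{1}{2\Lambda}\;,\qquad \gamma=\frac1f
$$
and regard $V$ as a subset of $[N]$. The system $\Sigma$ on $[M]$ has
implications of two kinds. For every implication $B\to v$ from
Lemma~\ref{lem:tree}, it contains $\Gamma(B)\to a$ for all
$a\in\Gamma(v)\setminus\Gamma(B)$. In addition, it contains
$\Gamma(J)\to a$ for all $a\in[M]\setminus\Gamma(J)$. The construction
takes time polynomial in $\nu$.

There is an absolute constant $c_1$ such that
$\eta^{-1}\log N\log K\le R^{c_1}$, and hence $\Lambda\le R^{c_1}$, whenever
$m$ is large enough with respect to $f$. It follows that
$$
D=O\left(R^{c_1(f+1)}\right)=O\left(\nu^{2c_1/f}\right)\;,\qquad
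M\le D^2K^{1+1/f}=O\left(\nu^{1+(6c_1+1)/f}\right)\;.
$$
If $J\subseteq\overline{S}$, then $\Gamma(S)$ is a key of $\Sigma$. So for
a satisfiable $\xi$,
$$
\kappa(\Sigma)=O(Dm^{5d})=O(DR^5)=O\left(\nu^{(2c_1+5)/f}\right)\;.
$$
Taking $f>(6c_1+5)/\delta$ gives both required upper bounds.

Let $\xi$ be unsatisfiable and let $Z$ be a key of $\Sigma$. Start with
$S=\emptyset$. As long as some $v\in V\setminus\overline{S}$ satisfies
$\Gamma(v)\subseteq Z\cup\Gamma(\overline{S})$, add one such $v$ to $S$. In
each step, $v$ contributes nothing new to $Z\cup\Gamma(\overline{S})$, and
every other new element of $\overline{S}$ contributes at most $D$ elements.
Thus, at all times,
\begin{equation} \label{eq:invariant}
|\Gamma(\overline{S})|\le|Z\cup\Gamma(\overline{S})|
\le|Z|+D(|\overline{S}|-|S|)\;.
\end{equation}
When the process stops, $Z\cup\Gamma(\overline{S})$ contains $\Gamma(v)$
only for $v\in\overline{S}$, so it respects the implications of the first
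kind. If $J\not\subseteq\overline{S}$, this set does not contain
$\Gamma(J)$. It is then a proper subset of $[M]$ respecting $\Sigma$ and
containing the key $Z$, which is impossible. So $J\subseteq\overline{S}$
and $|S|\ge R^d$ at the end.

Consider the moment when $|S|=R^d$. Then $|\overline{S}|\le K$, so
$|\Gamma(\overline{S})|\ge(1-\eta)D|\overline{S}|$. By
(\ref{eq:invariant}),
$$
|Z|\ge DR^d-\eta D|\overline{S}|\ge DR^d/2\ge\nu\;,
$$
which proves $\kappa(\Sigma)\ge\nu$.
\end{proof}

\section{Covers obtained from colorings and keys}
\label{sec:product}

We now build a scheme in which every vertex of a graph needs a key of the
same system $\Sigma$, and only non-adjacent vertices can share a clause.
Sharing requires that the goal supplied to one vertex be false in the
contexts of the others. This has to be arranged for all elements of the
system, since we do not know which of them form a small key. Translates of
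a set of lattice points on a sphere achieve it with few variables.

\begin{proposition} \label{prop:product}
Let $G$ be a graph on a non-empty set $U\subseteq[q]^h$ with chromatic
number $\chi$ and independence number $\iota$. Let $\Sigma$ be a system of
implications on a non-empty set $A\subseteq[q]^h$ of vectors of equal
Euclidean norm. For fixed $h$, one can construct in time polynomial in $q$
and $|\Sigma|$ a scheme with index set $U$, with $|A|$ goals for each index,
and with $(2q)^h+hq^2|A|+|U|$ variables, such that
\begin{itemize}
\item some direct cover has size at most $hq^2\chi\,\kappa(\Sigma)$,
\item every cover has size at least $|U|\,\kappa(\Sigma)/\iota$.
\end{itemize}
\end{proposition}

\begin{proof}
The variables are $y_p$ for $p\in[2q]^h$, $z_{a,t}$ for $a\in A$ and
$t\in[hq^2]$, and $x_u$ for $u\in U$. Let
\begin{eqnarray*}
L_u & = & \{y_{u+a} \mid a\in A\}\;,\\
P_u & = & \{\neg y_p \mid p-u\notin A\}\cup
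\{z_{a,\langle a,u\rangle} \mid a\in A\}\cup
\{x_v \mid v \text{ is not adjacent to } u\}\;.
\end{eqnarray*}
In particular, $x_u\in P_u$. The system $\Sigma_u$ is the copy of $\Sigma$
under the map $a\mapsto y_{u+a}$. Let
$U_{a,t}=\{v\in U \mid \langle a,v\rangle=t\}$. For every $a\in A$, with
$t=\langle a,u\rangle$, the index $u$ has the trigger
$$
T_{u,a}=\{x_u,z_{a,t}\}\cup
\{\neg y_{v+a} \mid v\in U_{a,t}\setminus\{u\}\}\;.
$$
For $v\in U_{a,t}\setminus\{u\}$, the vector $v-u$ is non-zero and
orthogonal to $a$. Hence, $v+a-u$ is longer than $a$ and does not belong to
$A$. This proves $T_{u,a}\subseteq P_u$. Now let $v\ne u$ be any index. If
$v\notin U_{a,t}$, then $z_{a,t}\notin F_v$. If $v\in U_{a,t}$, then
$\neg y_{v+a}\in T_{u,a}\setminus F_v$. So $T_{u,a}\not\subseteq F_v$, and
we have a scheme.

Fix a smallest key $Z$ of $\Sigma$ and a proper coloring of $G$ with $\chi$
colors. For every $a\in Z$, every $t\in[hq^2]$ and every color class $I$
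meeting $U_{a,t}$, take the clause
$$
C=\{\neg z_{a,t}\}\cup\{\neg x_v \mid v\in I\}\cup
\{y_{v+a} \mid v\in U_{a,t}\}\;.
$$
For $u\in I\cap U_{a,t}$, we have
$\neg(C\setminus\{y_{u+a}\})=T_{u,a}\cup\{x_v \mid v\in I\}\subseteq P_u$,
so $C$ supplies $y_{u+a}$ to $u$ directly. Every index receives in this way
its copy of $Z$, and the clauses form a direct cover of the stated size.

Suppose that an arbitrary clause $C$ supplies goals to both $u$ and $v$.
Every trigger of $u$ contains $x_u$, so $\neg x_u\in C$. This literal is
not a goal, so $x_u\in F_v$, and $u$ is not adjacent to $v$. A clause thus
supplies goals to at most $\iota$ indices, one goal to each. A cover
supplies at least $\kappa(\Sigma)$ goals to each of the $|U|$ indices,
which gives the lower bound.
\end{proof}

\section{Proof of the results}
\label{sec:proofs}

It remains to choose the parameters and apply
Proposition~\ref{prop:transfer}. Note that $|\beta|$ depends on $b$ only
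through the $2b$ clauses of $\Eq$ on the address variables.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $k=\lfloor n/108\rfloor$ and $N=100k^2r$. For large $n$, we have
$N\le2^k$, so the scheme of Section~\ref{sec:local} exists. It satisfies
$|\beta|=O(Nk^3)+2b$. Let $b\ge2$ be the least integer with
$2^bN\ge|\beta|$. Then $2^b=O(k^3)$, and the number of the variables
including twins is $2(53k+2+b)\le108k\le n$.

By Propositions~\ref{prop:local-cover} and~\ref{prop:transfer}(c), there is
an $r$-irredundant formula $\phi^\ell$ ucp-equivalent to $\Phi$ with
$$
2^bk^2N\le|\phi^\ell|\le2^b(k^2+1)N=O(n^7r)\;.
$$
Proposition~\ref{prop:transfer}(a) applied to $\cC^*$ gives
$\opt(\phi^\ell)\le|\beta|+3\cdot2^bN\le4\cdot2^bN$. The ratio is therefore
at least $k^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
Let $\delta=\epsilon/12$, let $c$ be the constant from
Proposition~\ref{prop:keys}, and let $m$ be as in Section~\ref{sec:keys}
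and sufficiently large. Apply Theorem~\ref{thm:coloring} to $\xi$ and let
$G$ be the smallest lexicographic power of the resulting graph with at
least $m^c$ vertices. Under the lexicographic product, the number of the
vertices and the independence number are multiplicative and the chromatic
number is submultiplicative. So $G$ has the properties from
Theorem~\ref{thm:coloring}, and its number of vertices satisfies
$m^c\le\nu\le m^{O(1)}\le2^m$. Let $\Sigma$ be given by
Proposition~\ref{prop:keys} for $\xi$ and $\nu$.

Put $h=\lceil1/\delta\rceil+3$ and
$q=\lceil(h\nu^{1+\delta})^{1/(h-2)}\rceil$. Then $q=O(\nu^\delta)$ and
$q^h=O(\nu^{1+3\delta})$. The squared norm has at most $hq^2$ values on
$[q]^h$, so one of them is attained by at least
$q^{h-2}/h\ge\nu^{1+\delta}$ vectors. Identify the ground set of $\Sigma$
with a set $A$ of such vectors and the vertices of $G$ with any $\nu$
points of $[q]^h$. Take the scheme from Proposition~\ref{prop:product} and
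the least $b\ge2$ with $2^b\ge|\beta|$. Then $2^b$ is polynomial in $\nu$,
the formula $\Phi$ is constructed in polynomial time, and the number $n$ of
its variables satisfies $\nu\le n=O(\nu^{1+3\delta})$.

Let $t_0=2^b\nu^{2-\delta}$. Counting the rules (R3), we get
$$
|\Phi|\le2^b(1+\nu^{2+\delta})\le2\nu^{2\delta}t_0\;.
$$
If $\xi$ is unsatisfiable, then every cover has at least $\nu^{2-\delta}$
clauses, so $\opt(\Phi)\ge t_0$. If $\xi$ is satisfiable, there is a direct
cover with at most $hq^2\nu^{2\delta}$ clauses, so
$\opt(\Phi)=O(2^b\nu^{4\delta})$.

Delete clauses of $\Phi$ until a ucp-irredundant formula $\phi$
ucp-equivalent to $\Phi$ remains. If $|\phi|<t_0$, then $\xi$ is
satisfiable, and the reduction outputs a fixed formula having the first
property of the theorem. Such a formula exists by Theorem~\ref{thm:local}.
Otherwise, it outputs $\phi$. For an unsatisfiable $\xi$, we have
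$|\phi|/\opt(\phi)\le2\nu^{2\delta}\le n^\epsilon$. For a satisfiable
$\xi$,
$$
\frac{|\phi|}{\opt(\phi)}=\Omega\left(\nu^{2-5\delta}\right)
=\Omega\left(n^{(2-5\delta)/(1+3\delta)}\right)
=\Omega\left(n^{2-11\delta}\right)\;,
$$
which is at least $n^{2-\epsilon}$ for large $m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $\phi$ be obtained from $\xi$ by Theorem~\ref{thm:hardness} with
$\epsilon/3$ in place of $\epsilon$. If $n$ is bounded by a constant,
$\opt(\phi)$ can be computed directly, so assume that $n$ is large. Let
$\psi$ be any formula ucp-equivalent to $\phi$ with
$|\psi|\le n^{2-\epsilon}\,\opt(\phi)$. If $\xi$ is satisfiable, then
$|\psi|\le n^{-2\epsilon/3}|\phi|$. If it is not, then
$|\psi|\ge\opt(\phi)\ge n^{-\epsilon/3}|\phi|$. The size of $\psi$ thus
decides the satisfiability of $\xi$, which proves (a).

Suppose that all formulas $\psi\in\mathcal{R}$ with sufficiently many
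variables satisfy $|\psi|\le n^{2-\epsilon}\,\opt(\psi)$. Then $\xi$ is
unsatisfiable if and only if there is $\psi\in\mathcal{R}$ ucp-equivalent
to $\phi$ with $n^{-\epsilon/3}|\phi|\le|\psi|\le|\phi|$. Indeed, for an
unsatisfiable $\xi$ a smallest formula will do, and for a satisfiable $\xi$
the previous paragraph excludes such a $\psi$. The existence of $\psi$ is
an NP condition, so $\mathrm{NP}=\mathrm{coNP}$. This proves (b).
\end{proof}

\section{Conclusion and further research}
\label{sec:conclusion}

The factor $n^2$ guaranteed by deleting clauses cannot be improved by more
than a constant by exchanges which insert up to $2^{n/200}$ clauses
(Theorem~\ref{thm:local}). Unless P${}={}$NP, its exponent cannot be
improved by any polynomial time algorithm (Corollary~\ref{cor:all}). Our
formulas use twin variables to block unwanted directions of propagation,
and it is natural to ask whether the same statements hold for propagation
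complete formulas or for Horn formulas. It also remains to determine the
best approximation ratio between $n^{2-o(1)}$ and $n^2$, and the largest
constant $c$ for which $\lfloor 2^{cn}\rfloor$-irredundant formulas admit a
quadratic separation.

\end{document}
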